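# Stationarity of Limit Points of Interior-Penalty Methods for Complementarity Constraints: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the global convergence theorem of Leyffer, López-Calva and Nocedal for mathematical programs with complementarity constraints. The theorem concerns continuously differentiable problems whose barrier subproblems are solved to vanishing tolerances, with barrier parameters tending to zero. It states that limit points are feasible, that they are C-stationary under MPCC-LICQ, and that they are strongly stationary under a further condition on the penalty parameters. The proof writes the multiplier estimates as the solution of one linear system whose limiting matrix has full column rank. It needs no normalization of multipliers, no argument by contradiction, and no separate estimates for inactive constraints. Under MPCC-LICQ it also shows that the multiplier estimates converge along every subsequence that approaches the limit point.

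**Keywords:** MPCC, interior-point methods, exact penalty, C-stationarity, strong stationarity.

**AMS-MSC:** 90C30, 90C33, 90C51.

## 1 Introduction

We consider the mathematical program with complementarity constraints (MPCC)

$$
\begin{array}{ll}
\text{minimize} & f(x)\\
\text{subject to} & c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\ge 0,\\
& 0\le x_1\perp x_2\ge 0.
\end{array}\tag{1.1}
$$

Here $x=(x_0,x_1,x_2)\in\mathbb R^n\times\mathbb R^p\times\mathbb R^p$, and the last constraint means that $\min\{x_1,x_2\}=0$ componentwise.

Leyffer, López-Calva and Nocedal [9] solve (1.1) by penalizing the products $x_{1i}x_{2i}$ and applying an interior method. Their main result, Theorem 3.4 of [9], describes the limit points of this method when every subproblem is solved to the required tolerance. Its central assertion is that a limit point satisfying the MPCC linear independence constraint qualification (MPCC-LICQ) is C-stationary. The difficulty is that the penalty parameters may be unbounded. The stopping tests alone then do not force the multiplier estimates of inactive bounds to vanish.

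Earlier analyses of such questions fall roughly into two groups. The first works directly with the multipliers and the active sets. It includes the work of Scholtes [12] on relaxation, of Hu and Ralph [6] on exactly solved penalty problems, and of Anitescu [2] and Anitescu, Tseng and Wright [3] on inexactly solved ones. The proof in [9] builds on [6]. It normalizes the multipliers, estimates the ratios associated with inactive bounds, and obtains boundedness by contradiction. It then extracts a convergent subsequence and repeats the ratio estimate to obtain complementary slackness. Lämmel and Shikhman [8, Theorem 3.1] give a more direct argument for exact stationary points of a different regularization. There the multipliers of inactive constraints are eventually zero, which is not the case for an interior method.

The second group uses sequential optimality conditions; see Ramos [10] and Andreani, Haeser, Secchin and Silva [1]. These frameworks treat many algorithms and aim at weaker constraint qualifications. To apply them, one verifies a sequential condition for the algorithm and then invokes a general theorem that passes to the limit.

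The proof given here rests on one observation. The estimates $\sigma_1,\sigma_2$ of the bound multipliers satisfy

$$x_{1i}\sigma_{1i}=x_{2i}\sigma_{2i}$$

exactly, whatever the parameters. At a feasible point this equation is *equivalent* to complementary slackness for both bounds, because one of its two sides is zero. We therefore append it to the optimality conditions as a row of a linear system for the multipliers. The matrix of this system does not involve the penalty or barrier parameters, and MPCC-LICQ says that its limit has full column rank. Existence of limiting multipliers and complementary slackness then follow together.

The ingredients have precedents. The identity above is implicit in the ratio estimates of [9]. Deducing convergence of multipliers from linear independence is standard; see [8, 12]. Appending slackness equations to obtain a full-rank system is the idea behind the multiplier function of Glad and Polak [4] for nonlinear programs. What we have not seen elsewhere is the use of the difference $x_{1i}\sigma_{1i}-x_{2i}\sigma_{2i}$ as a row, in place of the two products, which the stopping tests do not control. This is the step that shortens the proof.

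Section 2 states the method and illustrates the difficulty. Section 3 proves Theorem 3.4 of [9] in full, using no result from the literature beyond elementary linear algebra and analysis. Section 4 records two further consequences of the linear system. The local superlinear analysis of [9] is a separate result and is not treated here.

## 2 The Interior-Penalty Method

Given a barrier parameter $\mu>0$ and a vector $\pi\in\mathbb R^p$ of positive penalty parameters, the barrier problem is

$$
\begin{array}{ll}
\text{minimize} & \displaystyle f(x)+\sum_{i=1}^p\big(\pi_i x_{1i}x_{2i}-\mu\log x_{1i}-\mu\log x_{2i}\big)-\mu\sum_{i\in\mathcal I}\log s_i\\
\text{subject to} & c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)-s=0.
\end{array}\tag{2.1}
$$

A scalar penalty is the case in which all $\pi_i$ are equal.

We write $c=(c_{\mathcal E},c_{\mathcal I})$, denote its Jacobian by $\nabla c$, and let $\lambda=(\lambda_{\mathcal E},\lambda_{\mathcal I})$ be the corresponding multipliers. The diagonal matrices formed from $x_1,x_2,s$ are $X_1,X_2,S$, and $e$ is a vector of ones. We use the infinity norm; the choice is immaterial because all tolerances will tend to zero.

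For $y=(\lambda,\sigma_1,\sigma_2)$, with $\sigma_1,\sigma_2\in\mathbb R^p$, define

$$
A(x)y=\nabla c(x)^T\lambda+\begin{pmatrix}0\\ \sigma_1\\ \sigma_2\end{pmatrix}.
$$

The columns of $A(x)$ are the gradients of the constraint functions $c_i$, $x_{1i}$ and $x_{2i}$. With an iterate $(x^k,s^k,\lambda^k)$ and parameters $\mu^k,\pi^k$ we associate the multiplier estimate $y^k=(\lambda^k,\sigma_1^k,\sigma_2^k)$, where

$$
\sigma_{1i}^k=\frac{\mu^k}{x_{1i}^k}-\pi_i^kx_{2i}^k,\qquad
\sigma_{2i}^k=\frac{\mu^k}{x_{2i}^k}-\pi_i^kx_{1i}^k. \tag{2.2}
$$

The $x$-gradient of the Lagrangian of (2.1) at this iterate is $\nabla f(x^k)-A(x^k)y^k$. The method of [9] thus takes the following form.

> **Algorithm I.** For $k=1,2,\dots$, select $\mu^k>0$ and tolerances $\epsilon^k_{pen},\epsilon^k_{comp}$. Find penalties $\pi^k$ and a point $(x^k,s^k,\lambda^k)$, with $x_1^k,x_2^k,s^k,\lambda_{\mathcal I}^k>0$, such that
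>
> $$\|\nabla f(x^k)-A(x^k)y^k\|\le\epsilon^k_{pen},\tag{2.3a}$$
>
> $$\|S^k\lambda^k_{\mathcal I}-\mu^ke\|\le\epsilon^k_{pen},\tag{2.3b}$$
>
> $$\|(c_{\mathcal E}(x^k),\,c_{\mathcal I}(x^k)-s^k)\|\le\epsilon^k_{pen},\tag{2.3c}$$
>
> and
>
> $$\|\min\{x_1^k,x_2^k\}\|\le\epsilon^k_{comp}.\tag{2.4}$$

As in [9], we assume that such a point is found for every $k$. The penalties need be neither monotone nor bounded.

**Example 1.** Consider the problem of minimizing $\frac12(x_1-2)^2$ subject to $x_2=0$ and $0\le x_1\perp x_2\ge0$. Take

$$
x^k=(1,1/k),\qquad \lambda^k=k,\qquad \pi^k=k+1,\qquad \mu^k=\epsilon^k_{pen}=\epsilon^k_{comp}=1/k.
$$

Then $\sigma_1^k=-1$ and $\sigma_2^k=-k$, and (2.3) and (2.4) hold. The bound $x_1\ge0$ is inactive at the limit $(1,0)$, yet its multiplier estimate stays at $-1$. Indeed, $(1,0)$ is a feasible descent direction at the limit point. Thus complementary slackness does not follow from the stopping tests alone, even when the constraint functions are linear. It must come from the constraint qualification, which fails here. □

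## 3 Global Convergence Analysis

We first recall the standard definitions; see [9, 11]. At a feasible point $x^*$, an index $i$ is a *corner index* if $x_{1i}^*=x_{2i}^*=0$. A vector $y=(\lambda,\sigma_1,\sigma_2)$ satisfies *complementary slackness* at $x^*$ if

$$
c_i(x^*)\lambda_i=0\quad(i\in\mathcal I),\qquad
x_{1i}^*\sigma_{1i}=x_{2i}^*\sigma_{2i}=0\quad(i=1,\dots,p),\tag{3.1}
$$

that is, if its components vanish on the inactive constraints.

**Definition 3.1.** *MPCC-LICQ holds at a feasible point $x^*$ if the gradients of the active constraints among $c_{\mathcal E}=0$, $c_{\mathcal I}\ge0$, $x_1\ge0$, $x_2\ge0$ are linearly independent. Equivalently, $A(x^*)y=0$ and (3.1) imply $y=0$.*

**Definition 3.2.** *A feasible point $x^*$ is C-stationary if there is a $y$ satisfying $A(x^*)y=\nabla f(x^*)$, (3.1), $\lambda_{\mathcal I}\ge0$, and $\sigma_{1i}\sigma_{2i}\ge0$ for all corner indices. It is strongly stationary if, in addition, $y$ can be chosen with $\sigma_{1i},\sigma_{2i}\ge0$ for all corner indices.*

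### 3.1 Limit Points of the Interior-Penalty Algorithm

The following is Theorem 3.4 of [9], with the convergence of the multiplier estimates added to its conclusions.

**Theorem 3.3.** *Let Algorithm I generate an infinite sequence, with $\mu^k,\epsilon^k_{pen},\epsilon^k_{comp}\to0$. Let $x^k\to x^*$ along an infinite index set $\mathcal K$, and let $f$ and $c$ be continuously differentiable near $x^*$.*

1. *The point $x^*$ is feasible for (1.1).*
2. *If MPCC-LICQ holds at $x^*$, then $x^*$ is C-stationary, and $\{y^k\}_{k\in\mathcal K}$ converges to its multiplier vector $y^*$.*
3. *If, moreover, $\pi_i^kx_{ji}^k\to0$ along $\mathcal K$ for $j=1,2$ and every corner index $i$, then $x^*$ is strongly stationary.*

**Proof.** All limits are taken along $\mathcal K$. By (2.3c), we have $c_{\mathcal E}(x^*)=0$ and $s^k\to s^*:=c_{\mathcal I}(x^*)$, so that $c_{\mathcal I}(x^*)\ge0$. By (2.4), $\min\{x_1^*,x_2^*\}=0$. Hence $x^*$ is feasible.

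*Convergence of the multipliers.* Definition (2.2) gives

$$
x_{1i}^k\sigma_{1i}^k=\mu^k-\pi_i^kx_{1i}^kx_{2i}^k=x_{2i}^k\sigma_{2i}^k.\tag{3.2}
$$

Define the matrix $M(x,s)$ and the vector $b$ by

$$
M(x,s)\,y=\begin{pmatrix}A(x)y\\ S\lambda_{\mathcal I}\\ X_1\sigma_1-X_2\sigma_2\end{pmatrix},
\qquad
b=\begin{pmatrix}\nabla f(x^*)\\0\\0\end{pmatrix},
$$

and put $M_k=M(x^k,s^k)$ and $M_*=M(x^*,s^*)$. Continuity, (2.3a), (2.3b) and (3.2) yield

$$
M_k\to M_*,\qquad M_ky^k\to b.\tag{3.3}
$$

For each $i$, one of $x_{1i}^*,x_{2i}^*$ is zero, so the products $x_{1i}^*\sigma_{1i}$ and $x_{2i}^*\sigma_{2i}$ are equal only if both vanish. Therefore

$$
\text{the last two blocks of }M_*y\text{ vanish}\iff y\text{ satisfies (3.1)}.\tag{3.4}
$$

MPCC-LICQ thus states that $M_*y=0$ implies $y=0$. It follows that $M_*^TM_*$ is invertible, and so is $M_k^TM_k$ for large $k$. By (3.3),

$$
y^k=(M_k^TM_k)^{-1}M_k^T\,(M_ky^k)\;\longrightarrow\;(M_*^TM_*)^{-1}M_*^T\,b=:y^*.\tag{3.5}
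$$

*C-stationarity.* Now (3.3) gives $M_*y^*=b$. By (3.4), this says that $A(x^*)y^*=\nabla f(x^*)$ and that $y^*$ satisfies (3.1). We have $\lambda_{\mathcal I}^k>0$, and $\sigma_{1i}^k\sigma_{2i}^k\ge0$ by (3.2) and the positivity of $x_1^k,x_2^k$. In the limit, $\lambda_{\mathcal I}^*\ge0$ and $\sigma_{1i}^*\sigma_{2i}^*\ge0$.

*Strong stationarity.* By (2.2), $\sigma_{1i}^k\ge-\pi_i^kx_{2i}^k$ and $\sigma_{2i}^k\ge-\pi_i^kx_{1i}^k$. Under the assumption of Part 3, both right-hand sides tend to zero at every corner index. Hence $\sigma_{1i}^*,\sigma_{2i}^*\ge0$ there. □

The proof never estimates the common value $\mu^k-\pi_i^kx_{1i}^kx_{2i}^k$ in (3.2), which equals $-1$ in Example 1. That it tends to zero under MPCC-LICQ is a consequence of (3.5). For this reason, the inactive bounds need no argument of their own.

At a corner index, $x_{1i}^k$ and $x_{2i}^k$ tend to zero along $\mathcal K$. Part 3 therefore gives Corollary 3.5 of [9].

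**Corollary 3.4.** *Under the assumptions of Theorem 3.3, if MPCC-LICQ holds at $x^*$ and $\{\pi^k\}_{k\in\mathcal K}$ is bounded, then $x^*$ is strongly stationary.* □

### 3.2 Interior-Relaxation Methods

An interior-relaxation method omits the penalty term from (2.1). It imposes instead the constraints $\theta^ke-X_1x_2-s_c=0$, with a logarithmic barrier on the slacks $s_c$ and with multipliers $\xi$. Its iterates satisfy $x_1^k,x_2^k,s^k,s_c^k,\lambda_{\mathcal I}^k,\xi^k>0$. Its stopping tests are (2.3), with $\xi^k$ in place of $\pi^k$ and tolerance $\epsilon^k_{rel}$, together with

$$
\|S_c^k\xi^k-\mu^ke\|\le\epsilon_{rel}^k,\qquad
\|\theta^ke-X_1^kx_2^k-s_c^k\|\le\epsilon^k_{rel}.\tag{3.6}
$$

For completeness we include Theorem 3.6 of [9], with the reduction given there.

**Theorem 3.5.** *Let an interior-relaxation method generate an infinite sequence, with $\mu^k,\theta^k,\epsilon^k_{rel}\to0$. Let $x^k\to x^*$ along $\mathcal K$, with $f$ and $c$ continuously differentiable near $x^*$. Then Parts 1–3 of Theorem 3.3 hold with $\xi^k$ in place of $\pi^k$.*

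**Proof.** By (3.6) and $s_c^k>0$,

$$\min\{x_{1i}^k,x_{2i}^k\}^2\le x_{1i}^kx_{2i}^k\le\theta^k+\epsilon^k_{rel}.$$

Hence (2.4) holds with $\epsilon^k_{comp}=(\theta^k+\epsilon_{rel}^k)^{1/2}\to0$, and Theorem 3.3 applies. □

## 4 Further Consequences of the Linear System

The results of this section are not needed for Theorem 3.3. We retain the notation of its proof. The first result bounds the error in the multiplier estimates, regardless of the size of the penalties.

**Proposition 4.1.** *Under the assumptions of Theorem 3.3, suppose that MPCC-LICQ holds at $x^*$ and that $\nabla f$ and $\nabla c$ are Lipschitz continuous near $x^*$. Then there is a constant $C$, depending only on $f$, $c$ and $x^*$, such that for all large $k\in\mathcal K$,*

$$
\|y^k-y^*\|\le C\big(\|x^k-x^*\|+\epsilon^k_{pen}+\mu^k\big).
$$

**Proof.** Let $\delta^k$ be the sum in parentheses. By (2.3c), $\|s^k-s^*\|=O(\delta^k)$, and hence $\|M_k-M_*\|=O(\delta^k)$. By (2.3a), (2.3b) and (3.2), $\|M_ky^k-b\|=O(\delta^k)$. The implied constants depend only on the local Lipschitz constants of $c$, $\nabla c$ and $\nabla f$, and on the dimensions. Since $M_*y^*=b$, we have

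$$
y^k-y^*=(M_k^TM_k)^{-1}M_k^T\big[(M_ky^k-b)+(M_*-M_k)y^*\big].
$$

The matrix in front of the bracket converges to $(M_*^TM_*)^{-1}M_*^T$, and the bound follows. □

The second result weakens MPCC-LICQ. All the estimates $y^k$ lie in the closed, nonconvex cone

$$
\mathcal C=\{y:\ \lambda_{\mathcal I}\ge0,\ \ \sigma_{1i}\sigma_{2i}\ge0\ \text{ for }i=1,\dots,p\},
$$

so it is enough to control $M_*$ on this cone.

**Proposition 4.2.** *Under the assumptions of Theorem 3.3, suppose that $y=0$ is the only vector in $\mathcal C$ satisfying $A(x^*)y=0$ and (3.1). Then $\{y^k\}_{k\in\mathcal K}$ is bounded and $x^*$ is C-stationary. If, in addition, $\pi_i^kx_{ji}^k\to0$ along $\mathcal K$ for $j=1,2$ and every corner index $i$, then $x^*$ is strongly stationary.*

**Proof.** Relations (3.3) and (3.4) were obtained without a constraint qualification. By (3.4), the hypothesis and compactness,

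$$\gamma:=\min\{\|M_*y\|:\ y\in\mathcal C,\ \|y\|=1\}>0.$$

Hence $\|M_ky^k\|\ge(\gamma-\|M_k-M_*\|)\,\|y^k\|$, and (3.3) shows that $\{y^k\}_{k\in\mathcal K}$ is bounded. The last two steps in the proof of Theorem 3.3 apply to any convergent subsequence. □

The hypothesis of Proposition 4.2 is implied by MPCC-MFCQ, whose dual form imposes the same requirement on the larger cone $\{y:\lambda_{\mathcal I}\ge0\}$. Convergence results under MPCC-MFCQ are known for the relaxation of Scholtes; see Hoheisel, Kanzow and Schwartz [5] and Kanzow and Schwartz [7]. Example 1 shows that the hypothesis cannot be replaced by linearity of the constraint functions.

## 5 Conclusions

For continuously differentiable problems, and with vanishing barrier parameters and tolerances, the multiplier estimates of the interior-penalty method solve a linear system whose matrix and right-hand side converge along with the iterates. MPCC-LICQ is exactly the condition that the limiting matrix have full column rank. The global convergence theorem of [9] follows from this fact and from the signs of the estimates. As in [9], the theorem describes limit points. It does not assert that they exist or that the subproblems can always be solved.
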